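# The Deterministic Matrix-Vector Complexity of Semidefinite Feasibility over a Ball

Claude

*Autonomous unpublished manuscript*

Abstract— **We consider a $k\times k$ linear matrix inequality in $n$ variables over the unit ball, with data of bounded operator norm and feasibility margin $\epsilon$. The data are accessed through matrix-vector products and rank-one cuts. We prove that the worst-case number of queries needed by deterministic algorithms is $k\min\{n,k,1/\epsilon\}$, up to logarithmic factors. Thus no deterministic method for tracking eigenvectors substantially improves on both of two naive strategies: reading all of the data, and computing a full eigendecomposition at every iteration. The bound is tight up to constants when $\epsilon\le\min\{n,k\}^{-1-\alpha}$ for a fixed $\alpha>0$. If in addition $n\le k$, a deterministic algorithm must read a constant fraction of the data, even when it may take arbitrary adaptive linear measurements.**

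## I. Introduction

Linear matrix inequalities (LMIs) arise throughout control and optimization [1]. Large instances are usually handled by first-order methods. For a $k\times k$ LMI with bounded data, smoothing [2] reaches accuracy $\epsilon$ in about $1/\epsilon$ iterations. Each iteration needs a full eigendecomposition, which takes $k$ matrix-vector products.

A natural remedy is to carry spectral information from one iteration to the next. The spectral bundle method [3] keeps a subspace. The algorithm of Yuan and Lamperski [4] keeps approximate eigenvectors, updates one per iteration, and projects onto the linear constraint that it defines. However, the convergence proof in [4] rests on a random perturbation of these vectors. This raises the question of whether tracking can succeed without randomness. For example, could a deterministic method pay for one eigendecomposition and then use only a few products per iteration?

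We show that it cannot. For a normalized LMI in $n$ variables over the unit ball, the deterministic query complexity is $k\min\{n,k,1/\epsilon\}$, up to logarithmic factors. The lower bound allows unlimited memory and computation. It holds both for deciding feasibility and for finding a feasible point when strict feasibility is promised.

The two factors in this bound were known separately. A deterministic method needs $k$ products to approximate one largest eigenvalue, since an eigenvector can be hidden orthogonally to its queries. A random start avoids this [5], except at high accuracy [6]. The second factor is the classical bound for linear equations [7], which has since been developed for saddle-point problems and randomized methods [8]–[10]. Together these results give the sum of the two factors. To our knowledge, their product is new.

The closest product bounds concern deterministic finite-sum optimization [11], [12]. There, each query touches one summand, and the dimension of the hard instance grows with the number of queries. Here a query may mix all of the data, and the number of queries exceeds the number of variables by a factor of order $k$.

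We start from the chain construction of Nemirovsky [7], in which each new direction is orthogonal to all earlier queries. In our setting such directions need not exist. Instead, we cancel the visible part of each new link by a correction supported on a few buffer directions. A log-determinant potential, in the spirit of [13], bounds the number of these directions. The Borsuk–Ulam theorem chooses them so that the corrections do not make the instance easy.

Our bounds count queries. They do not restrict randomized methods such as [14], or the arithmetic performed by solvers that read all of the data, such as [15].

Section II defines the problem and gives the upper bounds. Section III constructs the hard instances, and Section IV proves the lower bound. Section V gives examples, and Section VI concludes.

### A. Notation

$\mathbf S^k$ is the set of $k\times k$ symmetric matrices, and $\lambda_i$ denotes the $i$th largest eigenvalue. The Euclidean, operator, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|$, and $\|\cdot\|_F$. Matrix spaces carry the Frobenius inner product, and $T^*$ is the adjoint of a linear map $T$. For a vector $a$, the map $J_a$ is defined by $J_ag=ga^T$, so that $J_a^*X=Xa$. A *sign vector* has independent uniform $\pm1$ entries. Logarithms are natural.

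## II. Problem Formulation and Motivation

Let $M(x)=M_0+x_1M_1+\dots+x_nM_n$ with $M_i\in\mathbf S^k$, and let $\mathbf X_0$ be the Euclidean unit ball of $\mathbf R^n$. We assume the normalization

$$\|M_0\|\le2,\qquad \|M(x)-M(x')\|\le\|x-x'\|_2\quad\text{for all }x,x'. \tag{1}$$

Define $\lambda^*(M)=\min_{x\in\mathbf X_0}\lambda_1(M(x))$. For $k\ge2$ and $0<\epsilon<1$, we consider two problems.

**Search:** Given that $\lambda^*(M)\le-\epsilon$, find $x\in\mathbf X_0$ with $M(x)\preceq0$.

**Decision:** Given that $|\lambda^*(M)|\ge\epsilon$, find the sign of $\lambda^*(M)$.

The data are accessed by the two operations used in [4]:

$$\text{product: }(x,v)\mapsto M(x)v,\qquad \text{cut: }v\mapsto(v^TM_0v,\dots,v^TM_nv).$$

A *query* is one product or one cut. We also consider *linear measurements*. A linear measurement returns the value of an arbitrary linear functional of $(M_0,\dots,M_n)$.

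A deterministic algorithm is any rule that maps $n,k,\epsilon$ and the answers received so far to the next request or to an output. All answers are exact. For either problem, let $q(n,k,\epsilon)$ be the least worst-case number of queries of a correct deterministic algorithm. Throughout, $\mu=\min\{n,k\}$.

The following upper bound is standard.

*Proposition 1:* For both problems, $q(n,k,\epsilon)=O\big(k\min\{\mu,\sqrt{\log k}/\epsilon\}\big)$.

*Proof:* All of the data can be read with $(n+1)k$ products, or with $k(k+1)/2$ cuts. This gives $O(k\mu)$.

Now let $f(x)=\nu\log\operatorname{Tr}e^{M(x)/\nu}$ with $\nu=\epsilon/(2\log k)$. Then $0\le f(x)-\lambda_1(M(x))\le\epsilon/2$. The function $f$ is convex with a $1/\nu$-Lipschitz gradient, and $t$ steps of the accelerated gradient method minimize it over $\mathbf X_0$ to error $O(1/(\nu t^2))$ [2]. Hence $O(\sqrt{\log k}/\epsilon)$ steps give $x\in\mathbf X_0$ with $\lambda_1(M(x))\le\lambda^*(M)+\epsilon$.

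Each gradient takes $k$ products to form $M(x)$ and $k$ cuts at its eigenvectors. The final point solves the search problem. Testing it with $k$ more products solves the decision problem. ∎

We will show that Proposition 1 is nearly optimal.

## III. A Resisting Oracle

The oracle answers requests from a current instance. From time to time it changes the instance in a way that preserves all earlier answers.

### A. *Reformulating the LMI*

Fix positive integers $p,d,s$ and a real number $L$ such that

$$p\ge4d,\qquad 2^{18}\le L\le d^{1/4},\qquad s\le\frac{d\log L}{144\log d}. \tag{2}$$

The constants are not optimized. We often use the fact that (2) forces $d\ge2^{72}$. Set

$$D=p^2,\quad b=\lfloor D/8\rfloor,\quad r=\lfloor d/3\rfloor,\quad \delta=d^{-3},\quad \eta=\frac{10^{-5}}{L^2s}.$$

For $g\in\mathbf R^D$, let $[g]$ be the $p\times p$ matrix with the same entries. Then $\|[g]\|\le\|g\|_2\le\sqrt p\,\|[g]\|$.

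Suppose that $n\ge d-1$ and $k\ge2p$. For $x\in\mathbf R^n$, let $y(x)=(s^{-1/2},x_1,\dots,x_{d-1})^T$. A matrix $A\in\mathbf R^{D\times d}$ defines the $k\times k$ LMI

$$M_A(x)=\frac1{200L\sqrt p}\begin{bmatrix}0&[Ay(x)]&0\\ [Ay(x)]^T&0&0\\0&0&0\end{bmatrix}-\frac{2\eta}3I.$$

Its largest eigenvalue is

$$\lambda_1(M_A(x))=\frac{\|[Ay(x)]\|}{200L\sqrt p}-\frac{2\eta}3. \tag{3}$$

A linear measurement of $M_A$ can be computed from one linear measurement of $A$. A product can be computed from $2p\le k$ of them, and a cut from $d\le k$. So it suffices to defeat algorithms that take linear measurements of $A$.

We fix such an algorithm and answer its first $sb$ measurements, padding with zero functionals if it stops sooner. If it returns a point of $\mathbf X_0$ within this budget, call that point $\hat x$. Otherwise set $\hat x=0$.

### B. *Invisible Increments*

The oracle works in steps $t=1,2,\dots$, each of which is a *buffer step* or a *link step*. Step $t$ produces a unit vector $z_t\in\mathbf R^d$, a vector $a_t\in\mathbf R^d$, and a vector $g_t\in\mathbf R^D$. The vector $z_0$ is the first coordinate vector. We describe the steps with $t\le r$. Lemma 3 will show that no others occur.

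Besides $A$, the state before step $t$ has three parts.

- The map $Q$ has orthonormal rows that span the linear functionals *recorded* so far. Recording a new functional appends at most one row, by Gram–Schmidt.
- The matrix $U\in\mathbf R^{d\times r}$ has columns $a_1,\dots,a_{t-1}$, followed by zeros. It defines the map $\Psi B=BU^T$ on $\mathbf R^{D\times r}$.
- The *reserve* $\Omega$ is a self-adjoint operator on $\mathbf R^{D\times r}$.

Let $e_i$ be the $i$th coordinate vector of $\mathbf R^r$, so that $P_i=J_{e_i}J_{e_i}^*$ projects onto column $i$. The reserve will always satisfy

$$0\preceq\Omega\preceq\sum_{\text{earlier buffer steps }i}P_i. \tag{4}$$

In particular, filling in later columns of $U$ does not change the action of $\Psi$ on the range of $\Omega$. Define

$$H=\delta^2I+Q\Psi\Omega\Psi^*Q^*.$$

Let $\mathcal F\subseteq\mathbf R^D$ be the orthogonal complement of $g_1,\dots,g_{t-1}$ and the columns of $A$. Its codimension is at most $2d$.

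For a unit vector $z\in\mathbf R^d$, let $K(z)$ be the compression of $J_z^*Q^*H^{-1}QJ_z$ to $\mathcal F$. Informally, $g^TK(z)g$ is the cost of hiding the increment $gz^T$ from the recorded functionals. Set

$$\kappa(z)=\max\{L^2,\lambda_b(K(z))\},\qquad\theta(z)=L/\sqrt{\kappa(z)}\in(0,1].$$

Let $\mathcal G(z)\subseteq\mathcal F$ be the span of the eigenvectors of $K(z)$ with eigenvalue at most $2\kappa(z)$. Let $\Pi(z)$ be the orthogonal projector onto $\mathcal G(z)$. We also need a continuous version of this projector. With $\phi(\lambda)=\min\{1,\max\{2-\lambda,0\}\}$, let $W(z)=\phi(K(z)/\kappa(z))$ on $\mathcal F$ and $W(z)=0$ on $\mathcal F^\perp$. Thus $0\preceq W(z)\preceq\Pi(z)$.

Suppressing the argument $z$, define the following maps on $\mathbf R^D$:

$$C=\theta H^{-1}QJ_z,\qquad E=\Omega\Psi^*Q^*C\,\Pi,\qquad N=\delta^2Q^*C\,\Pi, \tag{5a}$$

$$Y=\theta J_z\Pi-\Psi E-N. \tag{5b}$$

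For $g\in\mathcal G$, the increment $Yg$ consists of $\theta gz^T$, a correction along the buffer directions, and a small remainder.

*Lemma 1:* For every unit vector $z$,

$$\dim\mathcal G\ge\operatorname{Tr}W\ge D-2d-b,\qquad QY=0,\qquad EE^*\preceq2L^2\Omega,\qquad\|N\|\le\sqrt2L\delta .$$

*Proof:* Fewer than $b$ eigenvalues of $K$ exceed $\kappa$, which gives the first claim. Since $QQ^*=I$, we have $Q\Psi E+QN=HC\Pi=\theta QJ_z\Pi$. This gives the second.

Let $R=H^{1/2}C\Pi$. Then $R^*R=\theta^2\Pi K\Pi\preceq2L^2I$. Let $Z=Q\Psi\Omega^{1/2}$. Since $ZZ^*\preceq H$, we have $\|Z^*H^{-1/2}\|\le1$. The last two claims now follow from

$$E=\Omega^{1/2}Z^*H^{-1/2}R,\qquad N=\delta^2Q^*H^{-1/2}R,\qquad H\succeq\delta^2I.\qquad∎$$

The correction could cancel the main term $\theta gz^T$ when the increment is applied to a candidate solution. To prevent this, we choose $z$ so that the columns of $Eg$ are orthogonal to $g$ on average. For a sign vector $\xi$, define

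$$h(z)=\mathbb E\big[(E(z)g)^Tg\big]\in\mathbf R^r,\qquad g=W(z)^{1/2}\xi.$$

*Lemma 2:* Given any $r+1$ vectors in $\mathbf R^d$, there is a unit vector $z$ orthogonal to all of them with $h(z)=0$.

*Proof:* The maps $K,\kappa,\theta$, and $W$ are continuous and even in $z$, while $C$ is continuous and odd. Since $\Pi g=g$, the factor $\Pi$ in (5a) can be dropped when computing $h$. Hence $h$ is continuous and odd.

The orthogonal complement of the given vectors has dimension at least $d-r-1\ge r+1$. By the Borsuk–Ulam theorem [16], every continuous odd map from the unit sphere of $\mathbf R^{r+1}$ to $\mathbf R^r$ has a zero. ∎

### C. *Oracle Overview*

Algorithm 1 gives the oracle. It uses independent sign vectors $\xi_1,\dots,\xi_r$ and a switch $\sigma\in\{0,1\}$. The switch affects only the last step, where it determines whether the LMI is feasible. The probability space is finite, so no measurability assumption on the algorithm is needed.

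**Algorithm 1** A resisting oracle

1. Set $A=0$, $U=0$, $\Omega=0$, and $t=u=0$. Let $Q$ be empty.
2. Set $\mathcal G_0=\mathbf R^D$, $Y_0=J_{z_0}$, $E_0=0$, and $N_0=0$.
3. **for** rounds $j=1,\dots,s$ **do**
4. &emsp;Answer the next $b$ measurements from $A$, and record them.
5. &emsp;**repeat**
6. &emsp;&emsp;Increase $t$ by one. Choose a unit vector $z_t\perp z_0,\dots,z_{t-1}$ with $h(z_t)=0$. If $j=s$, also require $z_t\perp y(\hat x)$.
7. &emsp;&emsp;Store $\theta_t,\mathcal G_t,W_t,E_t,N_t,Y_t$, the values of $\theta,\mathcal G,W,E,N,Y$ at $z_t$.
8. &emsp;&emsp;Set $\Omega\leftarrow\Omega-E_tE_t^*/(4L^2)$.
9. &emsp;&emsp;**if** $\theta_t<1$ (buffer step) **then** set $a_t=\theta_tz_t$, $T_t=Y_t$, and $\Omega\leftarrow\Omega+P_t$.
10. &emsp;&emsp;**else** (link step) define $a_t,T_t$ and redefine $W_t$ by (6). Then set $u\leftarrow t$.
11. &emsp;&emsp;Set $g_t=W_t^{1/2}\xi_t$ and $A\leftarrow A+T_tg_t$. Put $a_t$ in column $t$ of $U$.
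12. &emsp;&emsp;Record the $d$ functionals that give the entries of $g_t^TA$.
13. &emsp;**until** a link step occurs
14. **end for**

**Link Steps:** The index $u$ marks the previous link step. Let $\sigma_t=\sigma$ in round $s$, and $\sigma_t=1$ in the other rounds. Then

$$a_t=z_u-\sigma_tz_t,\qquad T_t=Y_u-\sigma_tY_t, \tag{6a}$$

$$W_t=\text{orthogonal projector onto }\{g\in\mathcal G_u\cap\mathcal G_t:\ QY_ug=0\}. \tag{6b}$$

The identity $QY_u=0$ held when $Y_u$ was stored, and at most $b+rd$ rows have been appended since. So the subspace in (6b) has codimension at most $2(2d+b)+b+rd\le D/2$. With Lemma 1, this shows that in steps of both types,

$$0\preceq W_t\preceq I,\qquad\operatorname{Tr}W_t\ge D/2. \tag{7}$$

**Consistency:** Every increment satisfies $QT_tg_t=0$, so recorded values never change. Hence the final matrix agrees with all $sb$ answers, for either value of $\sigma$.

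Since $g_t\in\mathcal F$, the vectors $g_t$ are mutually orthogonal, and $g_t^TA=0$ just before step $t$. Line 12 then ensures that the final matrix satisfies

$$g_t^TA=g_t^T(T_tg_t)\quad\text{for all }t. \tag{8}$$

**The Reserve:** By Lemma 1, line 8 leaves an operator between $\Omega/2$ and $\Omega$. Thus (4) is preserved. The total removed from the reserve cannot exceed the total added, so

$$\sum_tE_tE_t^*\preceq4L^2I. \tag{9}$$

Finally, the $z_t$ are orthonormal. The buffer columns of $U$ are therefore orthogonal to all other columns and have norm at most one. The link columns are differences along a path. It follows that $\|U\|\le2$.

## IV. Lower Bound

We first show that the oracle does not run out of directions.

*Lemma 3:* For every choice of the signs, Algorithm 1 takes fewer than $r$ steps.

*Proof:* Suppose that $r$ steps are executed. Consider the potential $\Phi=\log\det(H/\delta^2)$, which starts at zero.

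Appending a row to $Q$ cannot decrease $\Phi$, because every Schur complement of $H/\delta^2\succeq I$ is at least one.

Line 8 replaces $H$ by a matrix $H'$ with $H/2\preceq H'\preceq H$ and $\operatorname{rank}(H-H')\le D$. This decreases $\Phi$ by at most $D\log2$.

A buffer step then adds $QJ_{a_t}J_{a_t}^*Q^*$ to $H'$. This increases $\Phi$ by

$$\log\det\big(I+J_{a_t}^*Q^*(H')^{-1}QJ_{a_t}\big)\ge\log\det\big(I+\theta_t^2K(z_t)\big)\ge2b\log L.$$

The first inequality uses $H'\preceq H$ and eigenvalue interlacing. The second holds because $\theta_t<1$ implies $\lambda_b(\theta_t^2K(z_t))=L^2$.

Since $r\ge d/4$, condition (2) gives $s\le r\log L/(36\log d)\le r/2$. At most $s$ steps are link steps, and $b\ge D/9$. So after $r$ steps,

$$\Phi\ge rD\left(\tfrac19\log L-\log2\right)\ge\tfrac1{18}rD\log L.$$

On the other hand, $Q$ has at most $sb+rd$ rows, and $\|H/\delta^2\|\le1+4d^6\le d^7$. Also $7d\log d\le d^2\le D/16$. Therefore

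$$\Phi\le7(sb+rd)\log d\le\tfrac78\cdot\tfrac1{36}rD\log L+\tfrac1{16}rD<\tfrac1{18}rD\log L.$$

This is a contradiction. ∎

The next lemma is a standard net argument. It will give the normalization (1).

*Lemma 4:* Let $X=\sum_tR_t\xi_t\in\mathbf R^{D\times l}$ with $l\le p$, where each linear map $R_t$ is determined by $\xi_1,\dots,\xi_{t-1}$. Suppose that $\sum_tR_tR_t^*\preceq\gamma^2I$ always holds. Then, with probability at least $1-e^{-p}$,

$$\|[Xw]\|\le16\gamma\sqrt p\,\|w\|_2\quad\text{for all }w.$$

*Proof:* Fix unit vectors $v,v',w$. Then $v^T[Xw]v'=\langle Z,X\rangle$ for a fixed $Z$ with $\|Z\|_F=1$. This equals $\sum_tc_t^T\xi_t$, where $c_t=R_t^*Z$ and $\sum_t\|c_t\|_2^2\le\gamma^2$.

For any $\tau$, the factor $\exp(\tau c_t^T\xi_t-\tau^2\|c_t\|_2^2/2)$ has conditional mean at most one. Hence $\mathbb E[e^{\tau\langle Z,X\rangle}]\le e^{\tau^2\gamma^2/2}$. It follows that $\langle Z,X\rangle>4\gamma\sqrt p$ has probability at most $e^{-8p}$.

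Take $1/4$-nets of the three unit spheres, with at most $9^{3p}\le e^{7p}$ triples in total. The norm of a trilinear form is at most four times its maximum over these triples. A union bound completes the proof. ∎

*Proposition 2:* Assume (2), $n\ge d-1$, and $k\ge2p$. For every deterministic algorithm, there are matrices $A^0,A^1$ that give the same answers to its first $sb$ linear measurements. Both $M_{A^0}$ and $M_{A^1}$ satisfy (1), and

$$\lambda^*(M_{A^0})\ge\eta/3,\qquad\lambda^*(M_{A^1})\le-\eta/3,\qquad\lambda_1(M_{A^1}(\hat x))\ge\eta/3.$$

*Proof:* Let $A^\sigma$ be the final matrix of Algorithm 1. We use the same signs and choices for both values of $\sigma$, and write $A$ for either matrix.

*Decomposition.* In a buffer step, let $\tilde E_t=E_t$ and $\tilde N_t=N_t$. In a link step, let $\tilde E_t=E_u-\sigma_tE_t$ and $\tilde N_t=N_u-\sigma_tN_t$, with $u$ as in (6). In both cases,

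$$T_tg_t=g_ta_t^T-(\tilde E_tg_t)U^T-\tilde N_tg_t. \tag{10}$$

Summing over $t$ gives $A=BU^T-\Delta$, where

$$B=\sum_t(J_{e_t}-\tilde E_t)g_t,\qquad\Delta=\sum_t\tilde N_tg_t.$$

Each $E_t$ appears in at most two of the maps $\tilde E_i$. So (9) and Lemma 1 give

$$\sum_t\tilde E_t\tilde E_t^*\preceq16L^2I,\qquad\|\tilde N_t\|\le3L\delta. \tag{11}$$

Write $(\tilde E_tg_t)^Tg_t=h_t+\zeta_t$, where $h_t$ is the mean conditional on $\xi_1,\dots,\xi_{t-1}$. By (4), both $h_t$ and $\zeta_t$ are supported on the buffer indices. By line 6, $h_t=0$ in every buffer step.

For any vector $w$, we have $h_t^Tw=\operatorname{Tr}(J_w^*\tilde E_tW_t)$. The Cauchy–Schwarz inequality and (11) then give

$$\sum_t(h_t^Tw)^2\le D\sum_t\|J_w^*\tilde E_t\|_F^2\le16L^2D^2\|w\|_2^2. \tag{12}$$

This holds for every outcome of the signs and every $w$.

*Choosing the signs.* We claim that some outcome satisfies the following, for both values of $\sigma$:

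$$D/4\le\|g_t\|_2^2\le D\quad\text{for all }t, \tag{13a}$$

$$\textstyle\sum_t\|\zeta_t\|_2^2\le D^2/64, \tag{13b}$$

$$\|[Bw]\|\le96L\sqrt p\,\|w\|_2\quad\text{for all }w, \tag{13c}$$

$$\|[\Delta y]\|\le32Ld^{-5/2}\sqrt p\,\|y\|_2\quad\text{for all }y. \tag{13d}$$

For any square matrix $G$, the variance of $\xi^TG\xi$ is $\sum_{i<j}(G_{ij}+G_{ji})^2\le2\|G\|_F^2$. By (7) and Chebyshev's inequality, (13a) fails with probability at most $32r/D\le1/d$.

Apply the same variance bound to each coordinate of $\zeta_t$. This bounds the conditional mean of $\|\zeta_t\|_2^2$ by $2\|\tilde E_t\|_F^2\le32L^2D$. By Markov's inequality, (13b) fails with probability at most $2048rL^2/D\le43/\sqrt d$.

For (13c), use Lemma 4 with $R_t=(J_{e_t}-\tilde E_t)W_t^{1/2}$ and $\gamma=6L$. Indeed, (11) gives $\sum_tR_tR_t^*\preceq(2+32L^2)I$. For (13d), use $R_t=\tilde N_tW_t^{1/2}$ and $\gamma=2L\delta\sqrt d$. In both cases, set $R_t=0$ after the oracle has finished.

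The total failure probability is at most $2(1/d+43/\sqrt d+2e^{-p})<1$. We fix an outcome satisfying (13).

*Normalization.* From (13c), (13d), and $\|U\|\le2$, we get $\|[Ay]\|\le200L\sqrt p\,\|y\|_2$ for all $y$. This implies (1).

*A feasible point.* Let $\sigma=1$ and define

$$y^*=s^{-1/2}\Big(z_0+\sum_{\text{link steps }t}z_t\Big).$$

There are exactly $s$ link steps, so $y^*=y(x^*)$ for a unit vector $x^*$. Every $a_t$ is orthogonal to $y^*$, so $Ay^*=-\Delta y^*$. Since $\eta\ge10^{-5}d^{-3/2}$, (13d) gives

$$\frac{\|[Ay^*]\|}{200L\sqrt p}\le d^{-5/2}\le\frac\eta3. \tag{14}$$

By (3), $\lambda^*(M_{A^1})\le-\eta/3$.

*Infeasible points.* Let $x\in\mathbf X_0$, $y=y(x)$, and $w=U^Ty$. Let $w'$ agree with $w$ on the buffer indices and vanish elsewhere. Equations (8) and (10) give

$$\|g_t\|_2^2\,w_t=\rho_t+(h_t+\zeta_t)^Tw',\qquad\rho_t=g_t^TAy+g_t^T(\tilde N_tg_t)y. \tag{15}$$

The vectors $g_t$ are orthogonal, and $\sqrt r\,\|y\|_2\le\sqrt d$. So (11) and (13a) imply

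$$\|\rho\|_2\le p\|Ay\|_2+3L\delta D\sqrt d.$$

First apply (15) to the buffer indices, where $h_t=0$. By (13a) and (13b),

$$\tfrac D4\|w'\|_2\le\|\rho\|_2+\tfrac D8\|w'\|_2,$$

and hence $\|w'\|_2\le8\|\rho\|_2/D$. Next apply (15) to all indices and use (12):

$$\tfrac D4\|w\|_2\le\|\rho\|_2+\left(4LD+\tfrac D8\right)\|w'\|_2\le33L\|\rho\|_2.$$

Therefore

$$\|w\|_2\le\frac{132L}p\|Ay\|_2+396L^2d^{-5/2}\le\frac{132L}p\|Ay\|_2+\frac1{2s}. \tag{16}$$

Let $z$ be the vector $z_t$ of the last step. By (6a), the sum of $w_t$ over the $s$ link steps telescopes to $s^{-1/2}-\sigma z^Ty$. The second term vanishes if $\sigma=0$. By line 6, it also vanishes if $x=\hat x$. In either case, the Cauchy–Schwarz inequality gives $\|w\|_2\ge1/s$. Then (16) yields

$$\frac{\|[Ay]\|}{200L\sqrt p}\ge\frac{\|Ay\|_2}{200Lp}\ge\frac1{52800L^2s}\ge\eta. \tag{17}$$

By (3), $\lambda_1(M_A(x))\ge\eta/3$. This proves the two remaining claims. ∎

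We can now prove the main result.

*Theorem 1:* There are absolute constants $c,c'>0$ such that the following hold for both the search problem and the decision problem under (1). Recall that $\mu=\min\{n,k\}$.

(a) If $\mu\ge c'$ and $\epsilon\le1/c'$, then

$$c\,k\min\Big\{\frac\mu{\log\mu},\frac1\epsilon\Big\}\ \le\ q(n,k,\epsilon)\ \le\ c'k\min\Big\{\mu,\frac{\sqrt{\log k}}\epsilon\Big\}.$$

(b) Fix $\alpha\in(0,1]$. If $\mu$ is sufficiently large in terms of $\alpha$, and $\epsilon\le\mu^{-1-\alpha}$, then

$$c\,\alpha\,k\mu\ \le\ q(n,k,\epsilon)\ \le\ c'k\mu.$$

(c) Under the hypotheses of (a) or (b), a correct deterministic algorithm using arbitrary linear measurements needs, in the worst case, at least $k$ times the corresponding lower bound.

*Proof:* The upper bounds follow from Proposition 1. For the lower bounds, take $p=\lfloor k/2\rfloor$ and $d=\lfloor\mu/10\rfloor$. In case (a), take

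$$L=2^{18},\qquad s=\Big\lfloor\min\Big\{\frac{d\log L}{144\log d},\ \frac{10^{-5}}{3L^2\epsilon}\Big\}\Big\rfloor.$$

In case (b), take $L=d^{\alpha/4}$ and $s=\lfloor\alpha d/576\rfloor$. Then $\eta\ge10^{-5}d^{-1-\alpha/2}$. In both cases, the hypotheses ensure that $s\ge1$, that (2) holds, and that $\epsilon\le\eta/3$.

Suppose that an algorithm stops within $sb$ measurements on $M_{A^1}$, the feasible instance of Proposition 2. If it is a decision algorithm, it gives the same answer on $M_{A^0}$, and so it errs on one of the two. If it is a search algorithm, its output is infeasible for $M_{A^1}$.

Hence more than $sb=\Omega(sk^2)$ linear measurements are necessary. This proves (c). Each query can be simulated by at most $k$ linear measurements of $A$, so $\Omega(sk)$ queries are necessary. This proves (a) and (b). ∎

## V. Examples

**Example 1: High accuracy**

Let $n\le k$ be large and $\epsilon\le n^{-2}$. The data consist of $(n+1)k(k+1)/2$ numbers. By Theorem 1, a deterministic algorithm needs $\Omega(nk^2)$ linear measurements. Reading every entry is therefore optimal up to a constant factor.

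**Example 2: Randomized algorithms that never err**

Standard tools solve the search problem with far fewer queries. At a point $x\in\mathbf X_0$, the Lanczos method with a random start finds a unit vector $v$ with

$$v^TM(x)v\ge\lambda_1(M(x))-\epsilon/4. \tag{18}$$

It uses $O(\epsilon^{-1/2}\log(k/\beta))$ products and fails with probability at most $\beta$ [5].

If $v^TM(x)v\le-\epsilon/4$, then (18) shows that $x$ is feasible. Otherwise, the cut at $v$ separates $x$ from the set $\{x'\in\mathbf X_0:\lambda_1(M(x'))\le-\epsilon/4\}$. This set contains a ball of radius $\epsilon/4$. Vaidya's method [13] therefore stops after $O(n\log(n/\epsilon))$ separation steps.

The output can be checked exactly with $k$ products, and the run repeated if the check fails. The resulting algorithm is always correct. Its expected number of queries is

$$O\big(k+n\epsilon^{-1/2}\log^2(nk/\epsilon)\big).$$

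For $n=1/\epsilon=\lfloor k^{2/3}\rfloor$, this is $O(k\log^2k)$. Deterministic algorithms need $\Omega(k^{5/3}/\log k)$ queries. So the cost of verifying the answer does not explain the gap.

**Example 3: Tracking eigenvectors**

Let $n\le k$ be large and $\epsilon=1/n$. Consider any deterministic routine that receives points $x$ one at a time and returns vectors satisfying (18). It may store and reuse everything that it has learned.

Substituting this routine into Example 2 gives a deterministic search algorithm that calls it $O(n\log n)$ times. By Theorem 1, on some instance the routine makes $\Omega(k/\log^2n)$ queries per call on average. Recomputing $M(x)$ from scratch takes only $k$.

**Example 4: Least squares**

The matrix $\bar A=A/(200Lp)$ from the proof has $\|\bar A\|\le1$. By (14) and (17), the minimum of $\|\bar Ay(x)\|_2$ over $\mathbf X_0$ is at most $\eta/3$ for $A^1$, and at least $\eta$ for $A^0$.

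Take $L=d^{1/4}$ and $s=\lfloor d/576\rfloor$, with $d$ large and $D=p^2\ge16d^2$. Then estimating this least-squares residual to additive accuracy $d^{-2}$ takes $\Omega(dD)$ deterministic linear measurements. In contrast, a Gaussian sketch with $O(d)$ rows preserves all residuals within a factor $1\pm1/4$ with high probability [17]. It distinguishes the two instances with $O(d^2)$ measurements.

## VI. Conclusions and Future Work

We determined the deterministic query complexity of normalized LMIs over a ball up to logarithmic factors, and up to constants at high accuracy. In the worst case, reusing spectral information saves at most logarithmic factors unless the algorithm is randomized.

Three questions remain open. First, the logarithmic gaps in Theorem 1(a) might be closed. Second, our bound for arbitrary linear measurements stops growing at $n=k$, and it may be possible to extend it to $n$ of order $k^2$. Third, our hard instances are not sparse, so deterministic tracking may do better on structured problems such as Lyapunov inequalities.
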